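# A SHORT PROOF OF THE OPTIMALITY OF THE BACKWARD GREEDY ALGORITHM UNDER SMALL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Harikumar, Couvreur, and Bresler state as their main result that, for a matrix of full column rank and small enough noise, backward greedy elimination finds the support of a sparse vector and estimates the vector stably. We prove this in a few lines, with one triangle inequality for the support and one orthogonal projection for the error. The proof gives an explicit noise bound, computable in polynomial time from the matrix and the sparse vector. Whenever the vector has both zero and non-zero components, this bound is within a factor of two of the largest valid one.

## 1. INTRODUCTION

Sparse vectors are those with few non-zero components. Given $\mathbf A\in\mathbb R^{m\times n}$, $\mathbf y\in\mathbb R^m$ and $\epsilon>0$, *best subset selection* is the task:

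$$\text{minimize the number of non-zero components of }\mathbf x\quad\text{subject to}\quad\|\mathbf{Ax}-\mathbf y\|\le\epsilon. \tag{1}$$

It is NP-hard in general [1]. Nevertheless, Harikumar, Couvreur, and Bresler [2, Theorem 3] state that deleting columns greedily finds the right subset if $\mathbf A$ has full column rank and $\mathbf y$ is close enough to the image of a sparse vector.

The original proof, by Couvreur and Bresler [3], follows the decision boundaries of the algorithm. These are bisectors of pairs of subspaces, and the resulting noise bound is a minimum over exponentially many of them. Ament and Gomes [4, 5] later gave explicit bounds in terms of the smallest singular value of $\mathbf A$. They express the deletion rule through a closed formula for the increase in the squared residual (see also [6]).[^1]

The proof in Section 2 needs no decision boundaries, no deletion formula and no auxiliary lemma. It exhibits a single number $\delta$ such that every subset containing the true support has residual below $\delta$, and every other subset has residual above $\delta$.

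The ingredients are familiar. Müller and Welsh [7, Section 3.4] note that backward search is consistent when correct and incorrect models are asymptotically separated, a separation that they obtain from their assumptions. Xiong [8] proves an asymptotic separation for sums of squares. Bounding the residual of a subset by that of the full model less one column is classical [9], as is decoding up to half a minimum distance. Our contribution is to combine these into a direct deterministic proof. Section 3, on which that proof does not depend, shows that the bound it yields is cheap to compute and nearly best possible.

[^1]: Our description of the proof in [3] follows the account in [4]. The comparison with [4, 5] rests on their main texts; we have not examined their supplementary proofs.

## 2. BACKWARD GREEDY SUBSET SELECTION

Let $\mathbf A$ have full column rank, with columns $\mathbf a_j$ indexed by $\Gamma=\{1,\dots,n\}$. We observe

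$$\mathbf y=\mathbf y_0+\boldsymbol\eta,\qquad \mathbf y_0=\mathbf A\mathbf x_0,$$

where the support $\Xi_0$ of $\mathbf x_0$ has $r$ elements. Norms are Euclidean, and $\sigma_{\min}$ denotes the smallest singular value.

### 2.1. The Algorithm

For $\Xi\subseteq\Gamma$, let $\mathbf A_\Xi$ consist of the columns indexed by $\Xi$, and let $V(\Xi)$ be their span. The least-squares residual of $\Xi$ is

$$\rho(\Xi)=\operatorname{dist}(\mathbf y,V(\Xi)).$$

The backward greedy algorithm (BGA) starts from $\Xi=\Gamma$. While $\Xi$ has more than $r$ elements, it deletes an index $k\in\Xi$ that minimizes $\rho(\Xi\setminus\{k\})$, with ties broken arbitrarily. It returns the final set $\Xi_s$ and the least-squares solution $\mathbf x_s$ supported on $\Xi_s$.

If $r=0$, the output is $\mathbf x_s=\mathbf 0=\mathbf x_0$ for every $\mathbf y$. We therefore take $r\ge1$.

### 2.2. Optimality of the Algorithm

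The following is Theorem 3 of [2], with an explicit value for $\delta$.

**Theorem 1** *Let $\mathbf A$ have full column rank, let $\mathbf x_0$ have support $\Xi_0$ of size $r\ge 1$, and put*

$$\delta=\tfrac12\min_{j\in\Xi_0}\operatorname{dist}\big(\mathbf y_0,V(\Gamma\setminus\{j\})\big). \tag{2}$$

*Then $\delta>0$. Whenever $\|\mathbf y-\mathbf y_0\|<\delta$, the BGA returns $\Xi_s=\Xi_0$, and*

$$\|\mathbf x_s-\mathbf x_0\|\le\frac{\|\mathbf y-\mathbf y_0\|}{\sigma_{\min}(\mathbf A_{\Xi_0})}<\frac{\delta}{\sigma_{\min}(\mathbf A_{\Xi_0})}. \tag{3}$$

*Proof.* The columns are independent, so $\mathbf y_0$ cannot be written without using every column in $\Xi_0$. Thus $\delta>0$.

If $\Xi\supseteq\Xi_0$, then $\mathbf y_0\in V(\Xi)$, so

$$\rho(\Xi)\le\|\boldsymbol\eta\|<\delta. \tag{4}$$

If $\Xi$ misses some $j\in\Xi_0$, then $V(\Xi)\subseteq V(\Gamma\setminus\{j\})$, so by the triangle inequality

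$$\rho(\Xi)\ge2\delta-\|\boldsymbol\eta\|>\delta. \tag{5}$$

While the current set strictly contains $\Xi_0$, some deletion leads to case (4), so the BGA never makes one that leads to case (5). Hence $\Xi_s\supseteq\Xi_0$, and equality holds because both sets have $r$ elements.

Finally, let $\mathbf P$ be the orthogonal projector onto $V(\Xi_0)$. Then $\mathbf A(\mathbf x_s-\mathbf x_0)=\mathbf P\mathbf y-\mathbf y_0=\mathbf P\boldsymbol\eta$. Since $\mathbf x_s-\mathbf x_0$ is supported on $\Xi_0$ and $\|\mathbf P\boldsymbol\eta\|\le\|\boldsymbol\eta\|$, this gives (3). ∎

The proof that $\Xi_s=\Xi_0$ uses no inner product. It therefore also gives the extension of support recovery to other norms found in [3], provided that $\rho$, $\delta$ and $\boldsymbol\eta$ are all measured in the same norm.

### 2.3. Consistency and the Sparsest Solution

Both corollaries in [2] follow directly.

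**Corollary 1** *Let $\mathbf A$ and $\mathbf x_0$ be as in Theorem 1. If a sequence of observations tends to $\mathbf y_0$ with probability one, then, with probability one, $\Xi_s=\Xi_0$ eventually and $\mathbf x_s\to\mathbf x_0$.*

*Proof.* On each convergent sample path, $\|\mathbf y-\mathbf y_0\|$ is eventually below $\delta$, and the middle term of (3) tends to zero. ∎

For Problem (1), the algorithm is not given $r$. It continues deleting as long as the new residual is at most $\epsilon$. We write $\delta(\mathbf x_0)$ for the quantity (2) and set $\delta(\mathbf 0)=\infty$.

**Corollary 2** *Let $\mathbf A$ have full column rank. If some $\mathbf x_0$ satisfies $\|\mathbf A\mathbf x_0-\mathbf y\|\le\epsilon<\delta(\mathbf x_0)$, then this version of the BGA solves Problem (1). In particular, it does so whenever (1) is feasible and $\epsilon<\delta(\hat{\mathbf x})$, where $\hat{\mathbf x}$ is the unconstrained least-squares solution.*

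*Proof.* If $\mathbf x_0=\mathbf 0$, all residuals are at most $\epsilon$ and the algorithm returns $\mathbf 0$. Otherwise, (4) and (5) show that $\rho(\Xi)\le\epsilon$ exactly when $\Xi\supseteq\Xi_0$. So $\Xi_0$ is the smallest feasible support, and by Theorem 1 the algorithm reaches it and stops there. For the last claim, note that $\hat{\mathbf x}$ is feasible if any vector is. ∎

## 3. THE ADMISSIBLE NOISE LEVEL

### 3.1. Computational Cost

Let $\mathbf w_j^T$ be row $j$ of $\mathbf A^+=(\mathbf A^T\mathbf A)^{-1}\mathbf A^T$. Within $V(\Gamma)$, the vector $\mathbf w_j$ is normal to the hyperplane $V(\Gamma\setminus\{j\})$, and $\mathbf w_j^T\mathbf y_0=x_{0,j}$. Also $\|\mathbf w_j\|\le\|\mathbf A^+\|=1/\sigma_{\min}(\mathbf A)$. Therefore

$$\delta=\min_{j\in\Xi_0}\frac{|x_{0,j}|}{2\|\mathbf w_j\|}\ \ge\ \frac{\sigma_{\min}(\mathbf A)}{2}\min_{j\in\Xi_0}|x_{0,j}|. \tag{6}$$

Thus $\delta$ can be computed from $\mathbf A$ and $\mathbf x_0$ in $O(mn^2)$ operations. The right-hand side of (6) is the bound of [4, Theorem 3.1], so Theorem 1 contains that result for the BGA. The remark in [2] that $\delta$ is not computable in polynomial time concerns a different admissible value.

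### 3.2. Tightness

Let $\delta^*$ be the supremum of all $R$ such that $\|\mathbf y-\mathbf y_0\|<R$ forces $\Xi_s=\Xi_0$.

**Proposition 1** *In the setting of Theorem 1, if $r<n$, then $\delta\le\delta^*\le2\delta$. Moreover, the factor $\frac12$ in (2) cannot be replaced by a larger absolute constant.*

*Proof.* The lower bound is Theorem 1. For the upper bound, let $j$ attain the minimum in (2). The point of $V(\Gamma\setminus\{j\})$ nearest to $\mathbf y_0$ is at distance $2\delta$. Arbitrarily close to it are points $\mathbf y=\sum_{k\ne j}c_k\mathbf a_k$ with every $c_k\neq0$. For such a point, $\rho(\Gamma\setminus\{j\})=0$, whereas $\rho(\Gamma\setminus\{k\})>0$ for $k\ne j$. The BGA thus deletes $j$ at its first step.

For the last claim, take $\mathbf a_1=(1,0)^T$, $\mathbf a_2=(\cos\theta,\sin\theta)^T$ and $\mathbf x_0=(1,0)^T$, with $0<\theta<\pi/2$. Then $\delta=\frac12\sin\theta$. The ray at angle $\theta/2$ is at distance $\sin(\theta/2)$ from $\mathbf y_0$, and just beyond it the BGA deletes column 1. Hence $\delta^*/\delta\le1/\cos(\theta/2)$, which tends to 1 as $\theta\to0$. ∎

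### 3.3. A Refinement for Well-Conditioned Matrices

For unit-norm columns and $\sigma=\sigma_{\min}(\mathbf A)$, the bound of [5, Theorem 4.6] is

$$\frac{\sigma}{\sqrt{4-2\sigma^2}}\min_{j\in\Xi_0}|x_{0,j}|.$$

This can exceed $\delta$, by a factor of at most $\sqrt2$. For completeness, we show that the same gain applies to (2). By (6), the result contains the bound of [5]. Here, and only here, we use the deletion formula of [4, 6], in the form of Pythagoras' theorem.

**Proposition 2** *If, in addition, the columns of $\mathbf A$ have unit norm, then Theorem 1 holds with $2\delta/\sqrt{4-2\sigma^2}$ in place of $\delta$.*

*Proof.* Suppose that the BGA makes a wrong deletion, and that the first one removes $j\in\Xi_0$ from $\Xi\supsetneq\Xi_0$. Choose $k\in\Xi\setminus\Xi_0$. The orthogonal complement of $V(\Xi\setminus\{j,k\})$ in $V(\Xi)$ is a plane. Project $\mathbf a_j$ and $\mathbf a_k$ onto it, and normalize to obtain unit vectors $\mathbf u$ and $\mathbf v$.

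The projections have lengths in $(0,1]$. So for either sign, $\mathbf u\pm\mathbf v=\mathbf A\mathbf z$ for some $\mathbf z$ with $|z_j|,|z_k|\ge1$, and thus $\|\mathbf u\pm\mathbf v\|^2\ge2\sigma^2$. The parallelogram law then gives $\|\mathbf u\pm\mathbf v\|^2\le4-2\sigma^2$.

Rotate the plane by a right angle, taking $\mathbf u,\mathbf v$ to $\mathbf u',\mathbf v'$. Within $V(\Xi)$, these are unit normals to $V(\Xi\setminus\{k\})$ and $V(\Xi\setminus\{j\})$ respectively, so

$$\rho(\Xi\setminus\{k\})^2=\rho(\Xi)^2+(\mathbf y^T\mathbf u')^2,\qquad \rho(\Xi\setminus\{j\})^2=\rho(\Xi)^2+(\mathbf y^T\mathbf v')^2.$$

Since $j$ was deleted and $\mathbf y_0^T\mathbf u'=0$, we have $|\mathbf y^T\mathbf v'|\le|\mathbf y^T\mathbf u'|=|\boldsymbol\eta^T\mathbf u'|$. Also $|\mathbf y_0^T\mathbf v'|=\operatorname{dist}(\mathbf y_0,V(\Xi\setminus\{j\}))\ge2\delta$. Therefore

$$2\delta\le|\boldsymbol\eta^T\mathbf u'|+|\boldsymbol\eta^T\mathbf v'|=\max_\pm|\boldsymbol\eta^T(\mathbf u'\pm\mathbf v')|\le\sqrt{4-2\sigma^2}\,\|\boldsymbol\eta\|.$$

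So no wrong deletion occurs when $\|\boldsymbol\eta\|<2\delta/\sqrt{4-2\sigma^2}$. The error estimate follows as in Theorem 1. ∎

## 4. REFERENCES

[1] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, pp. 227–234, 1995.

[2] G. Harikumar, C. Couvreur, and Y. Bresler, "Fast optimal and suboptimal algorithms for sparse solutions to linear inverse problems," *Proc. ICASSP*, 1998.

[3] C. Couvreur and Y. Bresler, "On the optimality of the backward greedy algorithm for the subset selection problem," *SIAM J. Matrix Anal. Appl.*, vol. 21, pp. 797–808, 2000.

[4] S. Ament and C. Gomes, "On the optimality of backward regression: Sparse recovery and subset selection," *Proc. ICASSP*, 2021. arXiv:2106.03235.

[5] S. Ament and C. Gomes, "Sparse Bayesian learning via stepwise regression," *Proc. ICML*, 2021. arXiv:2106.06095.

[6] S. J. Reeves, "An efficient implementation of the backward greedy algorithm for sparse signal reconstruction," *IEEE Signal Process. Lett.*, vol. 6, pp. 266–268, 1999.

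[7] S. Müller and A. H. Welsh, "Robust model selection in generalized linear models," arXiv:0711.2349, 2007.

[8] S. Xiong, "Better subset regression," arXiv:1212.0634, 2012.

[9] R. R. Hocking and R. N. Leslie, "Selection of the best subset in regression analysis," *Technometrics*, vol. 9, pp. 531–540, 1967.
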